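# Search-Trajectory Optimization: Global Optimality of Parallel Sweeps for the Diffusive Detection Rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider identical searchers of bounded speed that look for a stationary target in the plane. The detection rate is the isotropic rate of olfactory search, a multiple of the Bessel function $K_0$ of the distance. We prove that, among all periodic systems of unbounded tracks with given effort per unit area, equally spaced parallel lines flown at full speed uniquely minimize the probability of missing a uniformly distributed target. This holds for every effort density and every sensor strength, and the competing tracks may curve, cross, and slow down. Parallel lines in fact minimize the mean of every convex function of the cumulative detection rate. It follows that the lawnmower pattern is globally optimal for a uniform target in a rectangle, up to an explicit boundary term. For an arbitrary target density, the optimal value converges in the large-area limit to that of an effort-allocation problem with an explicit detection function.

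**Keywords** Search theory · Parallel sweeps · Global optimality · Obstacle problem · Convex order

**Mathematics Subject Classification** 90B40 · 49Q10 · 35R35

## 1 Introduction

We study whether the most common search pattern is also the best one. An aircraft or vessel assigned to a region usually covers it by parallel, equally spaced legs. If the sensor detects exactly the targets in a disc, the reason is clear: parallel legs avoid overlap. If the detection rate decays gradually with distance, then all legs overlap, and the overlap helps to cover the space between them. A trajectory that curves, crosses itself, or slows down might distribute the overlap better.

Foraker, Royset, and Kaminer [1] formulate the choice of trajectories as an optimal control problem and prove that its discretizations are consistent. The problem is nonconvex, and the algorithm in [2] is accordingly directed at stationary points. Necessary and sufficient optimality conditions for related models appear in [3] and [4], respectively, and the discrete version is NP-hard [5]. Global optimality results are available when effort can be divided arbitrarily over the region [6–8]. As pointed out in [1], such models leave open how a vehicle is to carry out the plan. Koopman [6] computed the detection probability of parallel sweeps for the inverse cube law. We know of no proof, for any smoothly decaying detection rate, that overlapping parallel sweeps are optimal among all trajectories.

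We give such a proof for the rate proportional to $K_0(|x-y|)$, where $x$ and $y$ are the positions of searcher and target in the plane. This is the rate at which a sensor encounters particles that the target emits and that diffuse with a finite lifetime. It is the standard two-dimensional model of olfactory search without mean wind; see [9] and [10, Eq. (9b)]. The searchers are identical and have bounded speed, and the target is stationary.

Our main result, Theorem 4.1, concerns periodic systems of unbounded tracks. At each effort density, parallel sweeps minimize the mean of every convex function of the cumulative detection rate. For strictly convex functions, and in particular for the probability of a miss, they are the only minimizers. Theorem 5.1 deduces an explicit global optimality gap for the lawnmower pattern when the target is uniform in a rectangle. Theorem 5.2 determines the limit of the optimal value for every target density, as the area and the horizon grow in proportion.

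Parallel lines are known to be asymptotically optimal in other problems with a length constraint, such as average distance [11] and compliance [12]. There the cost depends on the curve only through its distance function or a Dirichlet condition, whereas here all legs contribute additively at every point. Stripes have recently been shown to minimize perimeter plus Yukawa interaction energy at zero preferred composition [13]; see also [14]. The kernel in that problem is the same as ours, but its nonlocal term is quadratic, and the proof in [13] rests on a Fourier bound for that term. For points on a circle, equal spacing is known to maximize the minimum of a sum of convex decreasing potentials [15]. Finally, the planar Kneser–Poulsen theorem [16] compares a path with its straightening, as in [17]. This is a comparison with one isolated line, so it is not sharp when neighboring legs overlap.

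Our proof spreads the search effort by partial balayage [18], that is, by an obstacle problem. We bound the solution from below on the tracks by unfolding them. This step combines polarization [19] with reflections of the Erdős–Nagy type [20]. We then apply the Gauss–Bonnet formula to level sets, in the spirit of [21], and obtain an integrated form of Modica's gradient bound [22]. The two estimates show that the region occupied by the spread effort grows no faster than it does around a straight line. An energy identity converts this growth bound into the theorem.

Section 2 states the model, and Sect. 3 introduces the obstacle problem. Section 4 proves the optimality of parallel sweeps. Section 5 treats finite horizons, and Sect. 6 discusses the scope of the results.

## 2 Model Formulation and Notation

Let $\mathcal L:=1-\Delta$ and $G(x):=K_0(|x|)/(2\pi)$, $x\in\mathbb R^2$. The function $G$ is positive and radially decreasing, it decays exponentially, and

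$$
\mathcal LG=\delta_0,\qquad \int_{\mathbb R}G(x_1,x_2)\,dx_2=\tfrac12e^{-|x_1|}. \tag{1}
$$

We choose units so that the decay length and the maximal speed equal one. There are $N$ searchers. Their trajectories $x^k:[0,T]\to\mathbb R^2$ are *admissible* if they are 1-Lipschitz. Initial positions are free, as in [1].

The target is at a random point $\alpha$ with density $\phi$. Searcher $k$ detects it at rate $\lambda G(\alpha-x^k(t))$, where $\lambda>0$. The *exposure* of the point $\alpha$ is

$$
u(\alpha):=\sum_{k=1}^N\int_0^TG(\alpha-x^k(t))\,dt .
$$

The probability that no searcher detects the target, given by [1, Eq. (2)], leads to the problem

$$
P:\quad \text{minimize } f:=\int_{\mathbb R^2}e^{-\lambda u(\alpha)}\phi(\alpha)\,d\alpha\ \text{ over admissible trajectories}.
$$

We denote its infimum by $V(\phi,T)$. Lower bounds on $V$ apply to all vehicle dynamics that respect the speed limit. They also apply to feedback strategies, since such a strategy follows a fixed trajectory until the first detection.

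To remove boundary effects we also use a periodic version of $P$. Let $\Lambda\subset\mathbb R^2$ be any lattice and $\mathbb T:=\mathbb R^2/\Lambda$. We identify functions and measures on $\mathbb T$ with periodic ones on $\mathbb R^2$, and we write $|S|$ for the area of a set $S$. A *track* is a 1-Lipschitz map $\gamma:\mathbb R\to\mathbb R^2$ such that

$$
\gamma(t+\ell)=\gamma(t)+z\quad\text{for all }t,\qquad\text{with }\ell>0,\ z\in\Lambda\setminus\{0\}. \tag{2}
$$

A *periodic plan* is a nonempty finite family of tracks $\gamma_j$ with periods $\ell_j$. Its *occupation measure* $\mu$ on $\mathbb T$ is defined by

$$
\int\psi\,d\mu:=\sum_j\int_0^{\ell_j}\psi(\gamma_j(t))\,dt .
$$

Its exposure is $u:=G*\mu$. We set

$$
\Gamma:=\operatorname{supp}\mu,\qquad M:=\mu(\mathbb T)=\int_{\mathbb T}u,\qquad \rho:=\frac M{|\mathbb T|},\qquad R:=\frac1{2\rho},
$$

and call $\rho$ the *effort density*. Note that $|\mathbb T|=2MR$. The condition $z\neq0$ expresses that effort is delivered along long trajectories. Without it, many tiny loops could imitate divisible effort.

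The *parallel sweep* of density $\rho$ consists of parallel lines at spacing $2R$, flown at unit speed. By (1), its exposure at distance $\theta\in[0,R]$ from the nearest line is

$$
U_R(\theta):=\frac{\cosh(R-\theta)}{2\sinh R}.
$$

It therefore misses a uniformly distributed target with probability

$$
F(\rho):=\frac1R\int_0^R\exp\Big(-\lambda\,\frac{\cosh\theta}{2\sinh R}\Big)\,d\theta,\qquad R=\frac1{2\rho}. \tag{3}
$$

We set $F(0):=1$. The Appendix shows that $F$ is convex, nonincreasing, and $\lambda$-Lipschitz.

On $X=\mathbb R^2$ or $X=\mathbb T$, we write

$$
\langle v,\psi\rangle:=\int_X(\nabla v\cdot\nabla\psi+v\psi),\qquad \|v\|^2:=\langle v,v\rangle .
$$

Differential inequalities are understood in the sense of distributions. We repeatedly use the following maximum principle.

**(MP)** *If $D$ is continuous and $\mathcal LD\le0$ near $x$, then $D$ does not have a positive local maximum at $x$.*

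Indeed, near such a maximum we would have $\Delta D\ge D>0$.

## 3 Assumptions and an Obstacle Problem

We first work with polygonal plans. This restriction is removed by approximation in the proof of Theorem 4.1.

**Assumption 3.1** Each track of the periodic plan is piecewise linear, with finitely many pieces per period and nonzero velocity on each piece.

A measure on $X$ is *polygonal* if it is a finite sum of positive multiples of arclength measures of segments. For such a measure $\mu$, the function $u=G*\mu$ is bounded, continuous, and in $H^1(X)$. It vanishes at infinity if $X=\mathbb R^2$. Moreover, $\langle u,\psi\rangle=\int\psi\,d\mu$ for every continuous $\psi\in H^1(X)$.

For $\beta>0$, let $w=w_\beta[\mu]$ be the unique solution of the strictly convex problem

$$
\min_{w\in H^1(X)}\ \tfrac12\|w-u\|^2+\beta\int_X|w|. \tag{4}
$$

We set $E_\beta:=\{w>0\}$ and omit $\beta$ or $\mu$ from the notation when they are fixed. The next two lemmas are standard facts about obstacle problems, in the form that we need.

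**Lemma 3.1** *Let $\mu$ be polygonal. Then $w$ is continuous, $\max\{0,u-\beta\}\le w\le u$, and*

$$
\mathcal Lw=\mu-\beta\mathbf 1_E. \tag{5}
$$

*Proof* Since $\mu\ge0$, replacing $w$ by $|w|$ does not increase the objective in (4). Hence $w\ge0$.

Comparison with $w+\varepsilon\psi$ gives $|\langle u-w,\psi\rangle|\le\beta\int|\psi|$ for all test functions $\psi$. Thus $\mathcal L(u-w)=\beta\chi$ with $|\chi|\le1$. Consequently $u-w=\beta G*\chi$ belongs to $W^{2,q}_{\rm loc}$ for all finite $q$, and $w$ is continuous.

Variations supported in the open set $E$ give $\chi=1$ there. Outside the null set $\operatorname{supp}\mu$ we have $w\in W^{2,q}_{\rm loc}$, so $\Delta w=0$ almost everywhere on $\{w=0\}$. Hence $\chi=\mathbf 1_E$. The bounds follow from $0\le G*\mathbf 1_E\le1$. □

**Lemma 3.2** *Let $v,\tilde v$ be bounded, continuous, nonnegative functions on $\mathbb R^2$, and let $\nu$ be a Radon measure. If $\mathcal Lv\le\nu-\beta$ in $\{v>0\}$ and $\mathcal L\tilde v\ge\nu-\beta$ in $\mathbb R^2$, then $v\le\tilde v$.*

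*Proof* Otherwise, for small $\varepsilon>0$, the function $D=v-\tilde v-\varepsilon(\cosh x_1+\cosh x_2)$ attains a positive maximum. Near the maximum point $v>0$, and so $\mathcal LD\le0$. This contradicts (MP). □

We record three consequences, valid for compactly supported and for periodic polygonal measures:

$$
\mu\le\mu'\ \text{ on }\mathbb R^2\quad\Longrightarrow\quad w[\mu]\le w[\mu'], \tag{6}
$$

$$
0\le w_b-w_\beta\le\beta-b\qquad\text{for }0<b<\beta, \tag{7}
$$

$$
\sup|w[\mu]-w[\mu']|\le2\sup|G*\mu-G*\mu'|. \tag{8}
$$

For the upper bound in (7), apply Lemma 3.2 with parameter $b$ and $\tilde v=w_\beta+\beta-b$. For (8), take $\tilde v=w[\mu']+G*(\mu-\mu')+\sup|G*(\mu-\mu')|$ and then interchange $\mu$ and $\mu'$. The remaining inequalities are immediate.

For a periodic plan, let $A(\beta):=|E_\beta|$ and $W(\beta):=\int_{\mathbb T}w_\beta$. Integration of (5) gives

$$
W(\beta)=M-\beta A(\beta). \tag{9}
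$$

The next result shows that the areas $A(\cdot)$ alone determine the total exposure outside $E_\beta$.

**Proposition 3.1** *Under Assumption 3.1, the function $A$ is nonincreasing and locally Lipschitz on $(0,\infty)$. It equals $|\mathbb T|$ for small $\beta$ and tends to zero as $\beta\to\infty$. Moreover,*

$$
\int_{\mathbb T\setminus E_\beta}u=\frac2\beta\int_0^\beta b\,\big(A(b)-A(\beta)\big)\,db. \tag{10}
$$

*Proof* By (7), the sets $E_\beta$ decrease with $\beta$ and $W$ is Lipschitz. By (9), $A$ is locally Lipschitz and $A(\beta)\le M/\beta$. If $\beta<\min u$, then $w_\beta\ge u-\beta>0$ everywhere.

Let $m(\beta)$ be the minimum value in (4). Testing each of two problems with the solution of the other gives

$$
(\beta-b)W(\beta)\le m(\beta)-m(b)\le(\beta-b)W(b),\qquad b<\beta .
$$

Also $0\le m(b)\le bM$. Hence $m(\beta)=\int_0^\beta W(b)\,db$. By (5), $\langle u-w_\beta,w_\beta\rangle=\beta W(\beta)$, and therefore

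$$
\beta\int_{E_\beta}u=\langle u-w_\beta,u\rangle=\|u-w_\beta\|^2+\beta W(\beta)=2m(\beta)-\beta W(\beta).
$$

Inserting (9) and using $\int_{\mathbb T}u=M$, we obtain (10). □

## 4 Straightening and Optimality

Define $r=r(\beta)>0$ by

$$
2\beta\sinh r=1. \tag{11}
$$

Let $\nu_\infty$ be arclength measure on the line $x_1=0$. The function

$$
\bar w(x):=\beta\big(\cosh((r-|x_1|)_+)-1\big)
$$

satisfies $\mathcal L\bar w=\nu_\infty-\beta\mathbf 1_{\{\bar w>0\}}$. Thus a straight line produces a strip of half-width $r$. We compare a general plan with this strip, first through the values of $w$ on the tracks and then through the growth of $A$.

### 4.1 Straightening of Tracks

We begin by showing that unfolding a measure across a line lowers $w$.

**Lemma 4.1** *Let $H\subset\mathbb R^2$ be a closed half-plane and $\sigma$ the reflection in $\partial H$. Let $\mu_1,\mu_2$ be compactly supported polygonal measures in $H$. Set $w:=w[\mu_1+\mu_2]$ and $w':=w[\mu_1+\sigma_\#\mu_2]$. Then $w'\le w$ and $w'\circ\sigma\le w$ in $H$.*

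*Proof* Define

$$
D_1:=w'-w,\qquad D_2:=w'\circ\sigma-w,\qquad D_3:=w'+w'\circ\sigma-w-w\circ\sigma .
$$

Suppose that $m:=\sup_H\max\{D_1,D_2,D_3\}$ is positive. These functions vanish at infinity, so $m$ is attained at some $x\in H$.

First suppose that $D_i(x)=m$ for $i=1$ or $i=2$. On $\partial H$ we have $D_3=2D_i$, so $x$ is an interior point of $H$. The function $D_i+w$, which is $w'$ or $w'\circ\sigma$, is positive near $x$. By (5),

$$
\mathcal LD_i\le(\mu_i-\beta)-(\mu_1+\mu_2-\beta)\le0
$$

near $x$. This contradicts (MP).

In the remaining case $D_3(x)=m$, while $D_1(x)<m$ and $D_2(x)<m$. Then

$$
w'(\sigma x)-w(\sigma x)=D_3(x)-D_1(x)>0,\qquad w'(x)-w(\sigma x)=D_3(x)-D_2(x)>0 .
$$

Hence $w'>0$ near both $x$ and $\sigma x$. The measures cancel in $\mathcal LD_3$, so near $x$

$$
\mathcal LD_3=-2\beta+\beta\mathbf 1_{\{w>0\}}+\beta\mathbf 1_{\{w\circ\sigma>0\}}\le0 .
$$

Since $D_3=D_3\circ\sigma$, the point $x$ maximizes $D_3$ over the whole plane. This again contradicts (MP). □

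Fix lengths $l_1,\dots,l_n>0$ and an index $j\in\{0,\dots,n\}$. A *chain* is a list $e=(e_1,\dots,e_n)$ of unit vectors, with vertices $y_0=0$ and $y_i=y_{i-1}+l_ie_i$. Let $\nu_e$ be the sum of the arclength measures of its edges, and let

$$
J(e):=w[\nu_e](y_j).
$$

The chain is *straight* if all $e_i$ are equal. All straight chains have the same value of $J$, which we denote by $J_0$.

**Lemma 4.2** *Every chain satisfies $J(e)\ge J_0$.*

*Proof* The map $e\mapsto G*\nu_e$ is continuous in the supremum norm. By (8), $J$ is continuous on the compact set of chains. Suppose that $\min J<J_0$. For $c\in[\min J,J_0)$, define

$$
D(c):=\max\{|y_n|:J(e)\le c\}.
$$

We claim that every maximizing chain lies in a line. If not, take a line containing $y_0$ and $y_n$, and a vertex $y_i$ at maximal distance $h>0$ from it. The parallel line through $y_i$ bounds a half-plane that contains the chain. Reflect the edges after $y_i$ in this parallel line. By Lemma 4.1, $J$ does not increase. On the other hand, $|y_n|^2$ increases by $4h^2$, which contradicts maximality.

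It follows that $D(c)$ takes only values of the form $|\pm l_1\pm\dots\pm l_n|$. These are finitely many, so $D(c)=D(c')$ for some $c<c'<J_0$. A maximizer $e$ for $c$ has a neighborhood on which $J\le c'$. It is therefore a local maximizer of $|y_n|$ among all chains.

If $y_n=0$, a slight turn of any edge increases $|y_n|$. If $y_n\ne0$ and $e_i\ne y_n/|y_n|$, a slight turn of $e_i$ toward $y_n$ does so. Hence $e$ is straight, and $J_0=J(e)\le c<J_0$, a contradiction. □

**Proposition 4.1** *Under Assumption 3.1, $w_\beta\ge\beta(\cosh r-1)$ on $\Gamma$.*

*Proof* Let $y$ be a point of a track. By (2), the track has infinite length in both directions. Let $\nu$ be the arclength measure, counted with multiplicity, of the part extending a length $a$ on each side of $y$. The speed is at most one, and successive periods are translates by distinct lattice vectors. Hence $\nu\le\mu$ on $\mathbb R^2$.

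Let $\nu_a$ be arclength measure on $\{0\}\times[-a,a]$. Regarding $y$ as a vertex, we obtain from (6) and Lemma 4.2 that

$$
w[\mu](y)\ge w[\nu](y)\ge w[\nu_a](0).
$$

Lemma 3.2 gives $\bar w\le w[\nu_a]+G*(\nu_\infty-\nu_a)$. At the origin, the last term tends to zero as $a\to\infty$. Thus $w[\mu](y)\ge\bar w(0)$. □

### 4.2 Growth of the Positivity Set

Fix a plan satisfying Assumption 3.1 and a number $\beta>0$. Define the continuous function $s\ge0$ on $\mathbb T$ by

$$
w=\beta(\cosh s-1).
$$

For a straight line, $s$ is the distance to the complement of the strip. In general, Proposition 4.1 states that $s\ge r$ on $\Gamma$. The open set $\Omega:=\{0<s<r\}$ is therefore disjoint from $\Gamma$. By (5), $s$ is smooth in $\Omega$ and, with $p:=|\nabla s|$,

$$
\Delta\cosh s=\cosh s,\qquad \sinh s\,\Delta s=(1-p^2)\cosh s\qquad\text{in }\Omega. \tag{12}
$$

For the strip we have $p=1$. The next lemma shows that in general $p^2\le1$ on average.

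**Lemma 4.3** *Under Assumption 3.1, $\int_\Omega p^2\le|\Omega|$.*

*Proof* *Step 1: Regularity.* At a critical point of $s$ in $\Omega$ we have $\Delta s\ne0$ by (12). The critical set is thus locally contained in a smooth curve and has area zero. It follows that every level set of $s$ in $\Omega$ has area zero.

We next show that $p$ is bounded on $\{0<s\le t\}$ for each $t<r$. This set has positive distance from $\Gamma$, and $\Delta w$ is nonnegative and bounded outside $\Gamma$. On a disc of radius $\delta$ about $x$ that misses $\Gamma$, let $h\ge0$ be the harmonic function with the boundary values of $w$. The Green's function representation gives

$$
|h(x)-w(x)|\le C\delta^2,\qquad |\nabla h(x)-\nabla w(x)|\le C\delta .
$$

Since $h\geq 0$, we also have $|\nabla h(x)|\le2h(x)/\delta$. Choosing $\delta$ to be a small fixed multiple of $\sqrt{w(x)}$ yields $|\nabla w|^2\le C'w$. Hence $p^2=|\nabla w|^2/(w^2+2\beta w)$ is bounded.

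*Step 2: Topology.* Where $p>0$, let $\kappa:=\operatorname{div}(\nabla s/p)$. Let $\theta\in(0,r)$ be a regular value of $s$. Then $S:=\{s\ge\theta\}$ is a compact orientable surface with smooth, possibly empty, boundary.

Every component of $S$ meets $\Gamma$. Otherwise $w$ would have a positive local maximum near which $\mathcal Lw=-\beta$, contrary to (MP). Since $\Gamma\subset S$, every component contains the entire image of a track. By (2), a track is a noncontractible loop in $\mathbb T$. Thus no component is a disc, and the Euler characteristic satisfies $\chi(S)\le0$.

The outer normal of $S$ is $-\nabla s/p$. The Gauss–Bonnet formula therefore gives

$$
\int_{\{s=\theta\}}\kappa\,d\mathcal H^1=-2\pi\chi(S)\ge0 .
$$

Let $k\ge0$ be Lipschitz and piecewise smooth, with compact support in $(0,r)$. The function

$$
\kappa p=\Delta s-p^{-2}D^2s(\nabla s,\nabla s)
$$

is locally bounded in $\Omega$. By Sard's theorem and the coarea formula,

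$$
\int_\Omega k(s)\sinh s\;\kappa p\ge0. \tag{13}
$$

*Step 3: Integration by parts.* Let $p_\varepsilon:=(p^2+\varepsilon)^{1/2}$. The vector field $k(s)\log p_\varepsilon\,\nabla\cosh s$ is Lipschitz and has compact support in $\Omega$. Its divergence integrates to zero. By (12), this reads

$$
0=\int_\Omega\Big[\big(k(s)\cosh s+k'(s)\,p^2\sinh s\big)\log p_\varepsilon+k(s)\sinh s\,\frac{D^2s(\nabla s,\nabla s)}{p_\varepsilon^2}\Big].
$$

In the term containing $k(s)\cosh s$, use $\log p_\varepsilon\le(p_\varepsilon^2-1)/2$. Then let $\varepsilon\to0$ by dominated convergence. The last fraction tends almost everywhere to $\Delta s-\kappa p$. With (12) and (13), we obtain

$$
0\le\int_\Omega\Big[\tfrac12k(s)(1-p^2)\cosh s+k'(s)\sinh s\;p^2\log p\Big]. \tag{14}
$$

Fix $t\in(0,r)$ and take $k(\theta)=\eta(\theta/\delta)\sinh((t-\theta)_+)$. Here $\eta$ is smooth and nondecreasing, equal to zero on $[0,1]$ and to one on $[2,\infty)$. By Step 1, the term in (14) containing $\eta'$ is bounded uniformly in $\delta$. It is supported in $\{0<s\le2\delta\}$, whose area tends to zero. Letting $\delta\to0$ gives

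$$
0\le\int_{\{0<s<t\}}\Big[\tfrac12(1-p^2)\sinh(t-s)\cosh s-\cosh(t-s)\sinh s\;p^2\log p\Big].
$$

Since $-p^2\log p\le(1-p^2)/2$, the addition formula for $\sinh$ bounds the integrand by $\frac12(1-p^2)\sinh t$. Hence $\int_{\{0<s<t\}}p^2\le|\Omega|$. Let $t\uparrow r$. □

**Proposition 4.2** *Under Assumption 3.1, for $0<b<\beta$,*

$$
A(b)-A(\beta)\le2M\big(r(b)-r(\beta)\big),\qquad A(\beta)\le2M\,r(\beta). \tag{15}
$$

*Proof* Fix $\beta$ and let $\hat s:=\min\{s,r\}$. For $\delta>0$, the function $\max\{\hat s,\delta\}$ is a Lipschitz function of $w$. By Lemma 4.3, its gradient is bounded in $L^2$ uniformly in $\delta$. Hence $\hat s\in H^1(\mathbb T)$ and $\nabla\hat s=\mathbf 1_\Omega\nabla s$.

Test (5) with the continuous function $\cosh(2r-\hat s)$, which equals $\cosh r$ on $\Gamma$. After division by $\beta$ and use of (11), we find

$$
\int_E\cosh s\,\cosh(2r-\hat s)-\int_\Omega p^2\sinh s\,\sinh(2r-s)=2M\sinh r\cosh r. \tag{16}
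$$

In $\Omega$ we use the identities

$$
\begin{aligned}
\cosh s\,\cosh(2r-s)&=\sinh^2r+\cosh^2(r-s),\\
\sinh s\,\sinh(2r-s)&=\sinh^2r-\sinh^2(r-s).
\end{aligned}
$$

On $\{s\ge r\}$, the first integrand in (16) is at least one. With $h:=\cosh(r-\hat s)$, it follows that

$$
\int_E\big(|\nabla h|^2+h^2\big)+\sinh^2r\int_\Omega(1-p^2)\le2M\sinh r\cosh r .
$$

The second term is nonnegative by Lemma 4.3. The function $\zeta:=1-h/\cosh r$ vanishes outside $E$ and therefore satisfies

$$
2\int_{\mathbb T}\zeta-\|\zeta\|^2=A(\beta)-\frac1{\cosh^2r}\int_E\big(|\nabla h|^2+h^2\big)\ge A(\beta)-2M\tanh r. \tag{17}
$$

Now let $\varepsilon\in(0,\beta)$ and $D:=w_{\beta-\varepsilon}-w_\beta\ge0$. By (5) and (7), $\mathcal LD$ is a bounded function that equals $\varepsilon$ on $E_\beta$ and is nonpositive elsewhere. Hence $\|D\|^2\le\varepsilon\int D$ and $\langle D,\zeta\rangle=\varepsilon\int\zeta$. Expanding $\|D-\varepsilon\zeta\|^2\ge0$ and using (17), we get

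$$
\frac{W(\beta-\varepsilon)-W(\beta)}\varepsilon\ge2\int_{\mathbb T}\zeta-\|\zeta\|^2\ge A(\beta)-2M\tanh r .
$$

By (9), $-W'=A+\beta A'$ almost everywhere. By (11), $r'(\beta)=-\beta^{-1}\tanh r$. Thus $-A'\le-2Mr'$ almost everywhere. Since $A$ is locally Lipschitz, integration gives the first inequality in (15). The second follows because $A$ and $r$ tend to zero at infinity. □

### 4.3 Optimality of Parallel Sweeps

We now combine Propositions 3.1 and 4.2 and remove Assumption 3.1.

**Theorem 4.1** *Let $u=G*\mu$ be the exposure of any periodic plan with effort density $\rho$, and let $R=1/(2\rho)$.*

*(i) For every convex $\Phi:(0,\infty)\to\mathbb R$,*

$$
\frac1{|\mathbb T|}\int_{\mathbb T}\Phi(u)\ \ge\ \frac1R\int_0^R\Phi(U_R(\theta))\,d\theta. \tag{18}
$$

*In particular, for every $\lambda>0$, the plan misses a uniformly distributed target with probability at least $F(\rho)$.*

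*(ii) If $\Phi$ is strictly convex, then equality holds in (18) if and only if $\mu$ is arclength measure on parallel lines at spacing $1/\rho$.*

*(iii) We have $\operatorname{ess\,inf}u\le1/(2\sinh R)$. Thus parallel sweeps are also optimal against a target that knows the plan and chooses its position.*

*Proof* For $t>0$, let

$$
\Theta(t):=\frac1{|\mathbb T|}\int_{\mathbb T}(t-u)_+-\frac1R\int_0^R(t-U_R)_+ .
$$

We first show that $\Theta\ge0$.

It suffices to do so under Assumption 3.1. Indeed, let $\gamma$ satisfy (2), and let $\gamma_n$ be its piecewise linear interpolant with step $\ell/n$. Since $|z|\le\ell$, the map

$$
t\mapsto(1-\varepsilon_n)\gamma_n(t)+\varepsilon_n\,t\,z/\ell
$$

is a track with the same $\ell$ and $z$. For suitable $\varepsilon_n\downarrow0$, its velocities are nonzero. These tracks converge uniformly to $\gamma$. The exposures then converge in $L^1(\mathbb T)$, because translation is continuous in $L^1$.

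If $t\le U_R(R)$, the second integral in $\Theta(t)$ vanishes. If $t\ge U_R(0)$, the second mean equals $t-\rho$, and the first is at least $t-\rho$. It remains to consider $t=U_R(R-c)$ with $0<c<R$.

By Proposition 3.1, there is $\beta$ with $|\mathbb T\setminus E_\beta|=2Mc$. Let $r=r(\beta)$. By (15) and $A\le|\mathbb T|=2MR$,

$$
r+c\ge R,\qquad A(b)-A(\beta)\le2M\min\{c,\ r(b)-r\}\quad\text{for }b<\beta .
$$

Write the minimum as $\int_r^{r+c}\mathbf 1_{\{\theta<r(b)\}}\,d\theta$, and note that $\theta<r(b)$ means $b<1/(2\sinh\theta)$. Then (10) and Fubini's theorem give

$$
\int_{\mathbb T\setminus E_\beta}u\le\frac{2M}\beta\int_r^{r+c}\frac{d\theta}{4\sinh^2\theta}=\frac{M\sinh c}{\sinh(r+c)}\le\frac{M\sinh c}{\sinh R}.
$$

Consequently,

$$
\int_{\mathbb T}(t-u)_+\ge\int_{\mathbb T\setminus E_\beta}(t-u)\ge2Mct-\frac{M\sinh c}{\sinh R}=2M\int_0^R(t-U_R)_+ .
$$

This proves $\Theta\ge0$. Part (iii) follows by letting $t\downarrow U_R(R)$.

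*Part (i).* Up to an affine function,

$$
\Phi(v)=\int_{(0,\rho]}(t-v)_+\,\Phi''(dt)+\int_{(\rho,\infty)}(v-t)_+\,\Phi''(dt).
$$

Both $u$ and $U_R$ have mean $\rho$, and $(v-t)_+-(t-v)_+$ is affine in $v$. The difference between the two sides of (18) is therefore $\int\Theta(t)\,\Phi''(dt)\ge0$.

*Part (ii).* Parallel sweeps give equality. Conversely, suppose that equality holds for a strictly convex $\Phi$. Then the continuous function $\Theta$ vanishes identically, so $u$ and $U_R$ have the same distribution. In particular, $u\le u_*:=\frac12\coth R$ almost everywhere. Mollifications of $u$ and $\mu$ satisfy $\|u_\varepsilon\|^2=\int u_\varepsilon\,d\mu_\varepsilon\le u_*M$. Hence $u\in H^1(\mathbb T)$ and $\|u\|^2\le u_*M$.

Let $d:=\operatorname{dist}(\cdot,\Gamma)$. By the classical tube inequality [23], the $\theta$-neighborhood of a plane curve of length $l$ has area at most $2\theta l+\pi\theta^2$. Apply this to $n$ periods of a track, divide by $n$, and let $n\to\infty$. The neighborhood of the track then has area at most $2\theta\ell$ per period. Thus $|\{d<\theta\}|\le2M\theta$ in $\mathbb T$.

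Set $v:=U_R(\min\{d,R\})$. Then $\langle u,v\rangle=\int v\,d\mu=u_*M$. The function

$$
g(\theta):=U_R'(\theta)^2+U_R(\theta)^2=\frac{\cosh(2R-2\theta)}{4\sinh^2R}
$$

decreases on $[0,R]$. Therefore

$$
\|v\|^2\le g(R)|\mathbb T|-\int_0^Rg'(\theta)\,|\{d<\theta\}|\,d\theta\le2M\int_0^Rg=u_*M .
$$

It follows that $\|u-v\|^2\le0$, so $u=v$ almost everywhere.

The distribution of $u$ has no atoms, so the open set $O:=\{0<d<R\}\subset\mathbb R^2$ has full measure. In $O$, the function $u$ is smooth and $\Delta u=u$. Hence $d=U_R^{-1}(u)$ is smooth there, with $|\nabla d|=1$. Since $U_R''=U_R$, we obtain $\Delta d=0$. Then

$$
|D^2d|^2=\tfrac12\Delta|\nabla d|^2=0 .
$$

On each component of $O$, the function $d$ thus agrees with an affine function $a$. The component is open and relatively closed in the strip $\{0<a<R\}$, so it equals that strip. These strips have width $R$, are disjoint, and cover almost all of the plane. They are therefore parallel and adjacent. By continuity of $d$, the set $\Gamma$ consists of parallel lines at spacing $2R$. Finally, $\mu=\mathcal Lv$ is their arclength measure. □

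## 5 Finite Horizons and Effort Allocation

We return to the problem $P$. Reflection turns trajectories in a rectangle into a periodic plan, and subdivision into squares then handles general target densities.

### 5.1 Rectangular Areas

Let $\phi$ be uniform on $Q=[0,a_1]\times[0,a_2]$, and set $\rho:=NT/(a_1a_2)$. If $T\ge a_2+a_1/N$, define

$$
m:=\Big\lfloor\frac{T-a_1/N}{a_2}\Big\rfloor,\qquad n:=Nm,\qquad\rho':=\frac n{a_1}.
$$

The *lawnmower pattern* consists of the legs $\{(j-\frac12)/\rho'\}\times[0,a_2]$, $j=1,\dots,n$. Each searcher flies $m$ adjacent legs at unit speed, in alternating directions. This takes time $ma_2+(m-1)a_1/n\le T$. The remaining time may be spent arbitrarily.

**Theorem 5.1** *Let $\phi$ be uniform on $Q$.*

*(i) All admissible trajectories satisfy $f\ge F(\rho+N/a_1)$.*

*(ii) If $T\ge a_2+a_1/N$, the lawnmower pattern satisfies*

$$
f\le V(\phi,T)+\lambda\Big(\frac{2N+\rho}{a_1}+\frac{1+\rho}{a_2}\Big).
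$$

*Proof* (i) Projection onto $Q$ preserves admissibility and does not increase the distance to any point of $Q$. We may therefore assume that the trajectories lie in $Q$.

Join the lower endpoint of each trajectory vertically to the bottom of $Q$, and the other endpoint to the top. After adding waiting time and reversing time if necessary, we obtain a curve from bottom to top of duration $T+a_2$. Repeated reflection in the lines $x_2\in a_2\mathbb Z$ turns it into a track with $\ell=2(T+a_2)$ and $z=(0,2a_2)$.

These $N$ tracks and their mirror images in $x_1=0$ form a periodic plan for the lattice $2a_1\mathbb Z\times2a_2\mathbb Z$. Its effort density is $\rho+N/a_1$. Its exposure dominates the original one and is even in each coordinate. The miss probability on $Q$ is thus at least the miss probability of this plan on $\mathbb T$, and Theorem 4.1 applies.

(ii) Let $u_0$ be the exposure due to the legs. Let $u_\infty\ge u_0$ be the exposure of the parallel sweep of density $\rho'$ that contains them. The mean of $e^{-\lambda u_\infty}$ over $Q$ is $F(\rho')$, and $\int_Qu_\infty=na_2=\int_{\mathbb R^2}u_0$.

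By (1), $G$ has mass $e^{-\theta}/2$ in a half-plane at distance $\theta$ from the origin. Summing over the four sides of $Q$ gives

$$
\int_Q(u_\infty-u_0)=\int_{\mathbb R^2\setminus Q}u_0\le n+a_2\sum_{j\ge1}e^{-(j-1/2)/\rho'}\le(a_1+a_2)\rho' .
$$

Hence

$$
f\le F(\rho')+\lambda\rho'\Big(\frac1{a_1}+\frac1{a_2}\Big). \tag{19}
$$

We have $\rho-N/a_1-1/a_2\le\rho'\le\rho$. Since $F$ is $\lambda$-Lipschitz, the claim follows from (i) and (19). □

The rate $G$ is unbounded at the origin, whereas [1] assumes a continuously differentiable rate. In the setting of Theorem 5.1, replacing $G$ by an integrable $g\ge0$ changes $f$ by at most $\lambda\rho\|g-G\|_{L^1}$. Part (ii) therefore holds for smooth truncations of $G$, with the additional term $2\lambda\rho\|g-G\|_{L^1}$.

### 5.2 General Target Densities

We now let the search area and the horizon grow in proportion.

**Theorem 5.2** *Let $\phi$ be any probability density on $\mathbb R^2$, and fix $N$, $\lambda$, and $\tau>0$. Set $\phi_\varepsilon(\alpha):=\varepsilon^2\phi(\varepsilon\alpha)$ and $T_\varepsilon:=\tau/(N\varepsilon^2)$. Then*

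$$
\lim_{\varepsilon\to0}V(\phi_\varepsilon,T_\varepsilon)=\inf\Big\{\int_{\mathbb R^2}F(\varrho(\alpha))\,\phi(\alpha)\,d\alpha:\ \varrho\ge0,\ \int_{\mathbb R^2}\varrho\le\tau\Big\}. \tag{20}
$$

*Proof* Both $V(\phi_\varepsilon,T_\varepsilon)$ and the right-hand side of (20) are 1-Lipschitz functions of $\phi\in L^1$. We may thus assume that $\phi=\sum_i\pi_i\mathbf 1_{Q_i}/|Q_i|$, with finitely many squares $Q_i$ having disjoint interiors. Since $F$ is convex, the right-hand side then equals

$$
V_*:=\min\Big\{\sum_i\pi_iF(\rho_i):\ \rho_i\ge0,\ \sum_i\rho_i|Q_i|\le\tau\Big\}.
$$

Write $Q_i^\varepsilon:=\varepsilon^{-1}Q_i$.

For the upper bound, take a minimizer $(\rho_i)$ and $\delta\in(0,1)$. On each $Q_i^\varepsilon$ with $\rho_i>0$, place equally spaced legs as in Sect. 5.1, with density $(1-\delta)\rho_i+O(\varepsilon)$. Joining all legs into one curve adds length $O(1/\varepsilon)$. For small $\varepsilon$, the curve has length at most $\tau/\varepsilon^2$, and we divide it equally among the searchers. By (19),

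$$
\limsup_{\varepsilon\to0}V(\phi_\varepsilon,T_\varepsilon)\le\sum_i\pi_iF((1-\delta)\rho_i).
$$

Let $\delta\to0$.

For the lower bound, it suffices to consider piecewise linear trajectories, since $f$ is continuous under uniform convergence. Let $M_i$ be the total time spent in the interior of $Q_i^\varepsilon$, and let $u_i$ be the exposure generated during that time. Then $\sum_iM_i\le\tau/\varepsilon^2$.

Suppose that $M_i>0$. The corresponding parts of the trajectories form finitely many arcs. At most $2N$ of their endpoints are interior to the square, and we extend these to the boundary. The endpoints, counted with multiplicity, now divide the boundary into an even number of possibly degenerate pieces. Add every piece once, and every second piece once more. The resulting graph is connected and all its degrees equal four. An Euler tour gives one admissible trajectory of duration $M_i+O(1/\varepsilon)$ whose exposure is at least $u_i$. Theorem 5.1(i) yields

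$$
\frac1{|Q_i^\varepsilon|}\int_{Q_i^\varepsilon}e^{-\lambda u_i}\ge F\Big(\frac{\varepsilon^2M_i}{|Q_i|}\Big)-O(\varepsilon).
$$

This also holds when $M_i=0$.

At points of $Q_i^\varepsilon$ at distance at least $\varepsilon^{-1/2}$ from its boundary,

$$
0\le u-u_i\le\frac{\tau}{2\pi\varepsilon^2}K_0(\varepsilon^{-1/2})\to0 .
$$

The remaining points form a vanishing fraction of the square. Hence

$$
f\ge\sum_i\pi_iF(\varepsilon^2M_i/|Q_i|)-o(1)\ge V_*-o(1),
$$

uniformly over the trajectories. □

The curves used for the upper bound have $O(1/\varepsilon)$ corners. A vehicle with unit speed and a fixed minimal turning radius can replace each corner by a loop of bounded length. Theorem 5.2 therefore holds for such vehicles as well.

The right-hand side of (20) is a convex allocation problem of the kind treated in [7]. Its detection function is $1-F(\rho)$. By Jensen's inequality, this is strictly smaller for $\rho>0$ than the function $1-e^{-\lambda\rho}$ that divisible effort would give. The difference is the exact local cost of delivering effort along trajectories.

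## 6 Conclusions

For the isotropic diffusive detection rate, a stationary target, and identical searchers of bounded speed, no periodic system of unbounded tracks improves on parallel sweeps. This holds at every effort density and for every convex loss. The nonconvex problem $P$ thereby acquires an explicit lower bound for uniform targets in rectangles, against which any computed stationary point can be judged. For general target densities, its optimal value over large areas is that of a convex allocation problem.

Some restriction on the sensor is necessary. Consider the radially decreasing rate that equals $\operatorname{arccosh}(1/|x|)$ for $|x|<1$ and vanishes elsewhere. A line flown at unit speed gives it the exposure $\pi(1-|x_1|)_+$. At effort density $3/2$, lines at spacing $2/3$ flown at full speed give a nonconstant exposure. Lines at spacing one flown at speed $2/3$ give a constant exposure and are strictly better. Thus Theorem 4.1 does not extend to all radially decreasing rates. Our proof uses the equation $\mathcal LG=\delta_0$ and the reflection symmetry of $G$, and it does not cover a mean wind, the Gaussian rate, or Koopman's inverse cube law.

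## Appendix: Convexity of the Miss Probability

**Lemma A.1** *The function $F$ in (3) is convex, nonincreasing, and $\lambda$-Lipschitz on $[0,\infty)$.*

*Proof* For $t>0$, let $\Psi_t(R):=\int_0^R(t-U_R)_+$ and $\beta:=1/(2\sinh R)$. Then $U_R(R)=\beta$ and $U_R(0)=(\beta^2+\frac14)^{1/2}$. Differentiation gives

$$
\Psi_t'(R)=
\begin{cases}
0,& t\le\beta,\\
\sqrt{(1+4\beta^2)(t^2-\beta^2)},&\beta<t<(\beta^2+\frac14)^{1/2},\\
t,& t\ge(\beta^2+\frac14)^{1/2}.
\end{cases}
$$

This function is continuous in $R$. In the middle case, the derivative of the radicand with respect to $\beta^2$ is $4t^2-1-8\beta^2<0$. Since $\beta$ decreases with $R$, the function $\Psi_t$ is convex. So is its perspective $\rho\mapsto2\rho\,\Psi_t(1/(2\rho))$.

The representation $e^{-\lambda v}=\int_0^\infty\lambda^2e^{-\lambda t}(t-v)_+\,dt$ now shows that $F$ is convex on $(0,\infty)$. Jensen's inequality gives

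$$
1-\lambda\rho\le e^{-\lambda\rho}\le F(\rho)\le1 .
$$

Thus $F$ is continuous at zero, with right derivative at least $-\lambda$. Being convex and bounded, it is nonincreasing. Its slopes therefore lie in $[-\lambda,0]$. □
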